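# The Price of Exactness: Limits for Non-Asymptotic Confidence Regions in Linear Regression with $k$-Wise Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method builds exact confidence regions around the least-squares (LS) estimate when the noise terms are symmetric and mutually independent. We study what any method can achieve if it must stay exact when only every $k$ of the $n$ noise terms are independent. For $d$ parameters, regressors in general position and $k\le (n-d)/2$, an exact region that contains the LS estimate whenever it is non-empty covers every false parameter as often as the true one. Without the LS requirement, exact regions for bounded regressors still have a radius of order at least $1/k$, even if the actual noise is i.i.d. Gaussian. A dithered version of SPS is exact for every $k$. Under Gaussian noise and two spread conditions on the regressors, it attains the optimal radius, of order $1/k+\sqrt{d/n}$, once this quantity is small. For regressors with finitely many values we find all limiting local coverage functions, which shows that the constant in the lower bound is sharp. Finally, for bounded regressors with a positive definite limiting outer product, the local coverage of the classical ellipsoid is attainable if and only if $k/\sqrt n\to\infty$.

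**Index Terms:** system identification, exact confidence regions, limited independence, lower bounds, linear regression models.

## I. Introduction

A confidence region for the parameters of a system is only as reliable as the noise model behind it. Finite-sample system identification therefore seeks guarantees that need little knowledge of the noise. It is equally useful to know which assumptions cannot be removed.

The *Sign-Perturbed Sums* (SPS) method of Csáji, Campi and Weyer [1] has two main properties. Its regions contain the true parameter with an *exact*, user-chosen probability, and they are *star convex* around the least-squares estimate (LSE). The noise terms need only be symmetric and independent. The authors of [1] single out independence as their strongest assumption, and propose a block variant that is approximately valid without it.

Later work has established the asymptotic shape of the regions [2], finite-sample bounds on their size [3], [4], and extensions to ARX and separable nonlinear models [5], [6]. These results rely on mutual independence or on an invariance of the joint noise distribution. The exact sign methods of Coudin and Dufour [7] allow dependent noise, under conditions that make the signs mutually independent.

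Here we weaken independence one step at a time, by assuming only that any $k$ noise terms are independent. For random bits, the effect of this assumption on *approximate* probabilities is well studied [8], [9]. In particular, the probability that a quadratic form in $k$-wise independent signs exceeds a threshold is determined to within $\epsilon$ once $k$ is polynomially large in $1/\epsilon$, whatever the sample size [9]. One might therefore expect a moderate $k$ to suffice for exact regions too. We show that it does not. We are not aware of earlier bounds on the size of exact regions in this model.

Our contributions are the following.

1. The two main properties of SPS become incompatible. If any $\ell$ regressors span the parameter space and $2k+\ell\le n$, every exact region built around the LSE is uninformative.
2. We prove a finite-sample lower bound for every exact method, every regressor sequence, and i.i.d. noise with finite Fisher information. For bounded regressors it gives a radius of order at least $1/k$.
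3. We introduce *Dithered SPS*, which is exact for every $k$. Under Gaussian noise and spread conditions on the regressors, its radius has the optimal order $1/k+\sqrt{d/n}$ when this is small. A conservative region reaches $\sqrt{d/n}$ with $k=2$, so the term $1/k$ is due to exactness alone.
4. For regressors with finitely many values, we characterize the attainable local coverage functions when $k\to\infty$ and $k/\sqrt n$ has a finite limit. For bounded regressors with a positive definite limiting outer product, we show that classical local performance is attainable precisely when $k/\sqrt n\to\infty$.

Several of our tools come from quantum query complexity [10]–[13], and Section V-F describes what is borrowed. No quantum theory is needed to read the proofs.

Section II sets up the problem, and Section III characterizes exactness. Section IV presents Dithered SPS. Section V states the main results, and Section VI concludes. The proofs are in the appendices.

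## II. Problem Setting

### A. Data Generation

We observe
$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n,$$
with deterministic regressors $\varphi_t\in\mathbb R^d$. In vector form, $Y=\Phi\theta^*+N$. The prediction errors are $\varepsilon(\theta)\triangleq Y-\Phi\theta$. We write
$$R_n\triangleq\tfrac1n\Phi^{\mathrm T}\Phi,\qquad \|\Delta\|_n^2\triangleq\Delta^{\mathrm T}R_n\Delta,$$
and $B(\theta,\rho)$ is the closed ball in the norm $\|\cdot\|_n$. The Euclidean norm is $\|\cdot\|$. For $\mu\in\mathbb R^n$, $\|\mu\|_{[k]}$ is the sum of the $k$ largest values among $|\mu_1|,\dots,|\mu_n|$.

### B. Basic Assumptions

Let $1\le k\le n$.

- **A1($k$)** *(limited independence, symmetry): Each $N_t$ is symmetric about zero, and any $k$ of the variables $N_1,\dots,N_n$ are independent.*
- **A2** *(invertibility): $R_n$ is nonsingular.*

We assume A2 throughout, so the LSE is $\hat\theta(Y)=(\Phi^{\mathrm T}\Phi)^{-1}\Phi^{\mathrm T}Y$. The noise assumption of [1] is A1($n$).

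### C. Examples

Let $a_0,\dots,a_{k-1}$ be independent and uniform on $[0,2\pi)$, and let
$$N_t=\cos(a_0+a_1t+\dots+a_{k-1}t^{k-1}).$$
The phases at $k$ distinct times are obtained from $(a_j)$ through a nonsingular integer Vandermonde matrix. Such a matrix preserves the uniform distribution on the torus, so A1($k$) holds. Thus a tone of random frequency and phase satisfies A1(2), and a random chirp satisfies A1(3). Adding independent symmetric measurement noise preserves these properties.

### D. Objectives

A *method* returns a set $\widehat\Theta=\widehat\Theta(Y,U)\subseteq\mathbb R^d$, where $U$ is an auxiliary random vector independent of the noise. We assume that $\{(\theta,y,u):\theta\in\widehat\Theta(y,u)\}$ is a Borel set. Fix $p\in(0,1)$.

**Definition 1.** *A method is $k$-exact if $\mathbb P(\theta^*\in\widehat\Theta)=p$ for every $\theta^*$ and every noise satisfying A1($k$).*

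SPS is $n$-exact, and a $k$-exact method is also $k'$-exact for $k'\ge k$.

We ask how small a $k$-exact region can be *when the actual noise is independent*. This measures the cost of the stronger guarantee in the situation where SPS would have sufficed.

**Definition 2.** *A density $w$ is regular if it is even, $\sqrt w$ is locally absolutely continuous, and its Fisher information $\mathcal I\triangleq4\int((\sqrt w)')^2$ is finite.*

Gaussian, Laplacian and Cauchy densities are regular. For a Gaussian density with variance $\sigma^2$, we have $\mathcal I=1/\sigma^2$.

## III. Exactness and Functions of Low Order

The *acceptance functions* of a method are
$$f_\theta(e)\triangleq\mathbb P\big(\theta\in\widehat\Theta(\Phi\theta+e,U)\big),\qquad e\in\mathbb R^n .$$
They determine all coverage probabilities:
$$\mathbb P(\theta\in\widehat\Theta)=\mathbb E f_\theta\big(N+\Phi(\theta^*-\theta)\big).\tag{1}$$

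A function on $\mathbb R^n$ has *order at most $k$* if it is a finite sum of bounded Borel functions, each depending on at most $k$ coordinates. The order of a product is at most the sum of the orders. The *sign average*
$$Gf(e)\triangleq2^{-n}\sum_{\alpha\in\{-1,1\}^n}f(\alpha_1e_1,\dots,\alpha_ne_n)$$
does not increase the order.

**Lemma 1.** *A method is $k$-exact if and only if every $f_\theta$ has order at most $k$ and satisfies $Gf_\theta\equiv p$.*

The proof is in Appendix A. For random bits, the link between $k$-wise independence and degree is standard; see [8, Proposition 4].

We call $f:\mathbb R^n\to[0,1]$ *$k$-admissible* if it has order at most $k$ and $Gf\equiv p$. This notion does not involve the regressors. Every such $f$ gives a $k$-exact region $\{\theta:U<f(\varepsilon(\theta))\}$, with $U$ uniform on $[0,1]$.

## IV. The Dithered SPS Method

### A. Intuitive Idea

SPS ranks the norm of $R_n^{-1/2}\frac1n\sum_t\varphi_t\varepsilon_t(\theta)$ among the norms of randomly sign-perturbed copies. By Lemma 1, we need to modify it so that the acceptance probability has low order.

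We first replace the prediction errors by their signs. The squared norm then has order two and lies in $[0,1]$. Comparing it with a threshold would still produce a function of high order. We therefore write the norm as the sine of an angle and add a random *dither* to that angle.

If the density of the dither is a trigonometric polynomial, every probability involving the dithered norm is a polynomial in the signs. Degree $k$ allows a dither of size about $1/k$.

### B. Confidence Region Construction

Let $p=1-q/m$ with integers $m>q>0$. Put $L\triangleq\lfloor k/2\rfloor+1$, and define the Fejér density on $(-\pi/2,\pi/2]$ by
$$K(x)\triangleq\frac{\sin^2(Lx)}{\pi L\sin^2x}=\frac1\pi\sum_{|j|<L}\Big(1-\frac{|j|}L\Big)e^{2\mathrm ijx}.\tag{2}$$
All random draws below are independent, and $R_n^{-1/2}$ is the symmetric root.

| | Pseudocode: Dithered-SPS-Initialization |
|---|---|
| 1. | Draw fair signs $\alpha_{i,t}$ for $0\le i<m$ and $1\le t\le n$. |
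| 2. | Draw $\zeta_0,\dots,\zeta_{m-1}$ from the density $K$. |
| 3. | For $1\le i<m$, set $S_i=R_n^{-1/2}\frac1n\sum_t\alpha_{i,t}\varphi_t$. |
| 4. | For $1\le i<m$, set $W_i=\lvert\sin(\arcsin\lVert S_i\rVert+\zeta_i)\rvert$. |
| 5. | Let $r$ be the $q$th largest of $W_1,\dots,W_{m-1}$. |

| | Pseudocode: Dithered-SPS-Indicator($\theta$) |
|---|---|
| 1. | Let $s_t(\theta)$ be the sign of $\varepsilon_t(\theta)$, or $\alpha_{0,t}$ if $\varepsilon_t(\theta)=0$. |
| 2. | Set $S_0(\theta)=R_n^{-1/2}\frac1n\sum_ts_t(\theta)\varphi_t$. |
| 3. | Set $W_0(\theta)=\lvert\sin(\arcsin\lVert S_0(\theta)\rVert+\zeta_0)\rvert$. |
| 4. | Include $\theta$ in the region if $W_0(\theta)<r$. |

Each $n\|S_i\|^2$ is the squared length of the projection of a sign vector onto the range of $\Phi$. Hence $\|S_i\|\le1$, and the arcsines are defined.

For pairwise independent fair signs, the mean of $\|S_i\|^2$ is $d/n$. By Markov's inequality, the undithered region
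$$\widetilde\Theta\triangleq\Big\{\theta:\|S_0(\theta)\|^2<\frac d{n(1-p)}\Big\}\tag{3}$$
has confidence *at least* $p$ under A1(2). It will serve as a conservative benchmark.

## V. Theoretical Results

### A. Exact Regions Around the LSE Are Uninformative

An SPS region contains the LSE whenever it is non-empty. No useful method can keep this property while being $k$-exact, even when $k$ is close to $n/2$.

**Theorem 1.** *Suppose that any $\ell$ of the regressors span $\mathbb R^d$, and that $2k+\ell\le n$. Consider a $k$-exact method whose region, for every data vector, is almost surely either empty or contains the LSE. Then, for every $\theta^*$ and every noise satisfying A1($k$),*
$$\mathbb P(\theta\in\widehat\Theta)=p\qquad\text{for all }\theta\in\mathbb R^d .$$
*In particular, the region is unbounded with probability at least $p$.*

The proof is in Appendix B. For regressors in general position, $\ell=d$.

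The range of $k$ cannot in general be extended to $2n/3$. Let $d=1$, let all $\varphi_t$ be nonzero, and split the data into three blocks of equal length. Let $s_b$ be the sign of $\sum_t\varphi_t\varepsilon_t(\theta)$ over block $b$, with zeros replaced by pre-drawn fair signs. Accept $\theta$ unless $s_1=s_2=s_3$.

The indicator of acceptance is $(3-s_1s_2-s_1s_3-s_2s_3)/4$, so this method is $(2n/3)$-exact with $p=3/4$. Up to its endpoints, the region is the interval spanned by the three block estimates. It contains the LSE whenever it is non-empty.

### B. A Lower Bound for All Exact Methods

We now drop every requirement on the shape of the region.

**Theorem 2.** *Consider any $k$-exact method, and let the noise be i.i.d. with a regular density. Then, for all $\theta$ and $\theta^*$,*
$$\Big|\arccos\sqrt{\mathbb P(\theta\in\widehat\Theta)}-\arccos\sqrt p\,\Big|\le\frac{\sqrt{\mathcal I}}2\,\big\|\Phi(\theta^*-\theta)\big\|_{[k]}.\tag{4}$$
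*The right-hand side also bounds $|\mathbb P(\theta\in\widehat\Theta)-p|$.*

The proof is in Appendix C. For bounded regressors, the bound does not grow with $n$. Hence, for fixed $k$, no $k$-exact region shrinks to the true parameter.

As an illustration, take an FIR system with a $\pm1$ input, Gaussian noise of variance $\sigma^2$, and $p=0.95$. A parameter that is wrong by at most $1.1\sigma/k$ in a single coefficient is included with probability above $1/2$, however many data points are collected.

The bound does not depend on admitting irregular noise distributions. Appendix C shows that it still holds for Gaussian noise if exactness is required only for $k$-wise independent noises with the same Gaussian marginals and a joint density arbitrarily close to the i.i.d. one.

### C. Exact Confidence and Size of Dithered SPS

For the size bound we use two further conditions.

- **A3** *(spread): For some $\gamma\in(0,1]$ and all $\Delta$, $\ \frac1n\sum_t|\varphi_t^{\mathrm T}\Delta|\ge\gamma\|\Delta\|_n$.*
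- **A4** *(noise scale): A1($n$) holds, and $\mathbb P(|N_t|\le x)\ge x/(2\sigma)$ for all $t$ and $0\le x\le\sigma$.*

By Hölder's inequality, A3 holds if $\frac1n\sum_t(\varphi_t^{\mathrm T}\Delta)^4\le\gamma^{-2}\|\Delta\|_n^4$ for all $\Delta$. Condition A4 covers i.i.d. Gaussian noise of variance $\sigma^2$, and it needs neither stationarity nor moments.

**Theorem 3.** *Dithered SPS is $k$-exact. Moreover, assume A3 and A4, let $\eta\in(0,1)$, and put*
$$\rho=\frac{96\,\sigma}{\gamma^2\eta(1-p)}\Big(\frac1k+\sqrt{\frac dn}\Big).$$
*If $\rho\le\sigma$, the region lies in $B(\theta^*,\rho)$ with probability at least $1-\eta$. The same size statement holds for the conservative region (3), with the term $1/k$ deleted.*

We have not optimized the numerical constant. The dependence on $k$, $d$ and $n$ is optimal, as the next result shows.

**Corollary 1.** *Let $p$ be rational and $0<\eta<p$. Assume A3, and suppose that $\max_t|\varphi_t^{\mathrm T}\Delta|\le\kappa\|\Delta\|_n$ for at least one $\Delta\neq0$. Let the noise be i.i.d. Gaussian with variance $\sigma^2$. Let $\rho_k$ be the infimum of the radii $\rho$ for which some $k$-exact method satisfies*
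$$\mathbb P\big(\widehat\Theta\subseteq B(\theta^*,\rho)\big)\ge1-\eta\qquad\text{for all }\theta^*.$$
*There are $c,C>0$, depending only on $p,\eta,\gamma,\kappa$, such that*
$$c\,\sigma\Big(\frac1k+\sqrt{\frac dn}\Big)\le\rho_k\le C\sigma\Big(\frac1k+\sqrt{\frac dn}\Big)$$
*whenever $1/k+\sqrt{d/n}\le c$.*

Both results are proved in Appendix D. In this setting, an exact region reaches the usual rate only if $k$ is at least of order $\sqrt{n/d}$. A conservative region reaches it with $k=2$.

### D. All Limiting Coverage Functions

We next determine the attainable local performance completely, for a class of regressors that includes FIR models with periodic inputs or typical binary inputs.

- **A5** *(finite alphabet): The regressors take fixed values $v_1,\dots,v_J\in\mathbb R^d$. The value $v_j$ occurs $n_j$ times, and $n_j/n\to\beta_j>0$.*

Let $V$ be the matrix with rows $v_j^{\mathrm T}$. Let $X\in\mathbb R^J$ have independent zero-mean Gaussian components with variances $1/\beta_j$. Let $\mathcal B$ be the set of continuous functions $g:\mathbb R^J\to[0,1]$ whose Fourier transform, as a tempered distribution, is supported in $\{\omega:\|\omega\|_1\le1\}$. Here $e^{\mathrm i\omega^{\mathrm T}x}$ has frequency $\omega$.

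Fix a candidate parameter $\theta$. For a sequence of $k$-exact methods, where $k=k_n$, define
$$c_n(h)\triangleq\mathbb P(\theta\in\widehat\Theta)\quad\text{when}\quad\theta^*=\theta+\frac h{k\sqrt{\mathcal I}} .$$

**Theorem 4.** *Assume A5, and let the noise be i.i.d. with a regular density. Let $k\to\infty$ and $k/\sqrt n\to\tau\in[0,\infty)$. A function $c$ on $\mathbb R^d$ is the pointwise limit of $c_n$ for some sequence of $k$-exact methods if and only if $c(0)=p$ and*
$$c(h)=\mathbb E\,g(Vh+\tau X)\qquad\text{for some }g\in\mathcal B .$$

The proof is in Appendix E. In signal processing terms, $k$-exactness forces the limiting decision rule to be band-limited, and it imposes no other restriction.

The theorem shows that the constant in (4) is sharp for every regular density. Take $\tau=0$, fix $h$, and let $j$ maximize $|v_j^{\mathrm T}h|$. The function
$$g(x)=\cos^2\Big(\arccos\sqrt p+\tfrac12\operatorname{sign}(v_j^{\mathrm T}h)\,x_j\Big)$$
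belongs to $\mathcal B$. The corresponding methods attain equality in (4) in the limit, provided $\arccos\sqrt p+|v_j^{\mathrm T}h|/2\le\pi/2$.

### E. The Threshold for Classical Performance

Let $Z$ be standard Gaussian in $\mathbb R^d$, and let $\chi^2_{d,p}$ be the $p$-quantile of $\|Z\|^2$. For a positive definite matrix $R$, put
$$c_R(h)\triangleq\mathbb P\big(\|Z+R^{1/2}h\|^2\le\chi^2_{d,p}\big).$$
Suppose that the noise is Gaussian, $R_n\to R$ and $\theta^*=\theta+h/\sqrt{n\mathcal I}$. Then $c_R(h)$ is the limiting probability that the classical LS ellipsoid covers $\theta$. This ellipsoid is the benchmark used for SPS in [1], [2].

**Theorem 5.** *Let $d$ be fixed, let the regressors be uniformly bounded, and let $R_n\to R\succ0$. Let the noise be i.i.d. with a regular density, and fix $\theta$. The following are equivalent.*

1. *There are $k_n$-exact methods such that, for every $h$, $\ \mathbb P(\theta\in\widehat\Theta)\to c_R(h)$ when $\theta^*=\theta+h/\sqrt{n\mathcal I}$.*
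2. *$k_n/\sqrt n\to\infty$.*

The proof is in Appendix F.

The methods constructed for Theorems 4 and 5 are exact for every $n$ and every noise satisfying A1($k$). Their performance is tuned to the given density, and the theorems control only the coverage of nearby parameters. They establish sharpness and are not proposed as practical algorithms.

### F. Comparison to Quantum Query Bounds

The acceptance probabilities of quantum query algorithms are also bounded functions of low order. Nayak and Wu [10] used polynomial derivative inequalities to limit the accuracy of such algorithms for bit strings. Belovs [11] showed that the number of queries needed to distinguish two distributions is, up to constants, their inverse Hellinger distance. Lemma 2 in Appendix C is an analogue for all bounded functions of low order, with the sharp constant.

Our dither has the form of the Fejér error distribution in amplitude estimation [12]. The unitary matrix in Appendix E is, up to a sign convention, that of Kothari and O'Donnell [13]. We apply it to a different starting vector, which lets us realize every band-limited rule with no loss in the constant. We then correct the result so that it is exact for all symmetric marginals.

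## VI. Summary and Conclusion

We have quantified how far the independence assumption of SPS can be relaxed towards $k$-wise independence. For regressors in general position, exactness and inclusion of the LSE are incompatible with an informative region up to $k=(n-d)/2$. Exactness alone can always be kept. Under the conditions of Corollary 1 it adds a term of order $1/k$ to the radius, and under those of Theorem 5 its local cost vanishes precisely when $k/\sqrt n\to\infty$.

Two questions remain open. We have not located the exact threshold in Theorem 1, which for $d=1$ and $p=3/4$ lies between about $n/2$ and $2n/3$. We also do not know whether the rate of Corollary 1 can be attained, uniformly in $d$, by regions that are star convex around some other estimate.

## Appendix A. Proof of Lemma 1: Characterization of Exactness

Fix $\theta$ and write $f=f_\theta$.

Suppose that $f$ has order at most $k$ and $Gf\equiv p$. Let $N$ satisfy A1($k$), and let $N'$ have independent components with the same marginals. The two vectors have the same $k$-dimensional marginals, so
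$$\mathbb Ef(N)=\mathbb Ef(N')=\mathbb E\,Gf(N')=p .$$

Conversely, suppose that the method is $k$-exact. Taking $N_t=\alpha_te_t$ with independent fair signs gives $Gf(e)=p$.

For $\mathcal S\subseteq\{1,\dots,n\}$ and $e\in\mathbb R^n$, define
$$\nu_{\mathcal S,e}\triangleq\bigotimes_{t\in\mathcal S}(\delta_{e_t}-\delta_0)\otimes\bigotimes_{t\notin\mathcal S}\delta_0,\qquad f_{\mathcal S}(e)\triangleq\int f\,d\nu_{\mathcal S,e}.$$
Then $f=\sum_{\mathcal S}f_{\mathcal S}$. Each $f_{\mathcal S}$ is bounded and depends only on the coordinates in $\mathcal S$.

Let $Q=\bigotimes_t\frac13(\delta_{-e_t}+\delta_0+\delta_{e_t})$. If $|\mathcal S|>k$, all $k$-dimensional marginals of $\nu_{\mathcal S,e}$ vanish. Hence both $Q$ and $Q+3^{-n}\nu_{\mathcal S,e}$ are probability measures satisfying A1($k$). The integral of $f$ equals $p$ under both, so $f_{\mathcal S}(e)=0$. $\square$

## Appendix B. Proof of Theorem 1: Regions Around the LSE

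Let $A_\theta(y)\triangleq f_\theta(y-\Phi\theta)$ be the probability of including $\theta$ given the data $y$. By Lemma 1, $A_\theta$ has order at most $k$. The assumption on the LSE gives
$$A_\theta(y)\le A_{\hat\theta(y)}(y)\qquad\text{for all }\theta,y .$$

Fix $\theta$ and $\theta'$. Put $D=A_{\theta'}-A_\theta$ and $\mathcal H=\{y:\hat\theta(y)=\theta'\}$. Then $D\ge0$ on $\mathcal H$, and $D\le0$ on $\{y:\hat\theta(y)=\theta\}$. We show that $D=0$ on $\mathcal H$.

Write $D=\sum_{|\mathcal S|=k}D_{\mathcal S}$, where $D_{\mathcal S}$ is bounded and depends only on the coordinates in $\mathcal S$. For each such set, define the subspace
$$\mathcal K_{\mathcal S}\triangleq\{z\in\mathbb R^n:\ \Phi^{\mathrm T}z=0,\ \ z_t=0\text{ for }t\in\mathcal S\}.$$
Let $Z_{\mathcal S}$ be standard Gaussian on $\mathcal K_{\mathcal S}$. For $\lambda>0$, put $T_{\mathcal S}g(y)\triangleq\mathbb Eg(y+\lambda Z_{\mathcal S})$.

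These convolution operators commute, and $T_{\mathcal S}D_{\mathcal S}=D_{\mathcal S}$. Therefore
$$\prod_{|\mathcal S|=k}(I-T_{\mathcal S})\,D=0.\tag{5}$$
Translations by $\mathcal K_{\mathcal S}$ preserve $\mathcal H$, so $\sup_{\mathcal H}|T_{\mathcal S}g|\le\sup_{\mathcal H}|g|$. Expanding (5) expresses $D$ as a finite signed sum of non-empty products of the operators, applied to $D$. It thus suffices to prove, for each $\mathcal S$, that
$$\sup_{\mathcal H}|T_{\mathcal S}D|\to0\qquad\text{as }\lambda\to\infty .\tag{6}$$

Since $n-k\ge\ell$, there is a vector $b$ that vanishes on $\mathcal S$ and satisfies $\Phi^{\mathrm T}b=nR_n(\theta-\theta')$. For $y\in\mathcal H$ we have $\hat\theta(y+b)=\theta$, and hence
$$0\le T_{\mathcal S}D(y)\le T_{\mathcal S}D(y)-T_{\mathcal S}D(y+b).\tag{7}$$

Let $\mathcal T$ be any set of $k$ indices. At least $n-2k\ge\ell$ indices lie outside $\mathcal S\cup\mathcal T$, and their regressors span $\mathbb R^d$. By choosing those coordinates suitably, we obtain $z\in\mathcal K_{\mathcal S}$ that agrees with $b$ on $\mathcal T$. Then $T_{\mathcal S}D_{\mathcal T}(y+b)=T_{\mathcal S}D_{\mathcal T}(y+z)$.

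The densities of $\lambda Z_{\mathcal S}$ and $z+\lambda Z_{\mathcal S}$ on $\mathcal K_{\mathcal S}$ are at $L^1$ distance at most $\|z\|/\lambda$. Consequently, for all $y$,
$$|T_{\mathcal S}D_{\mathcal T}(y)-T_{\mathcal S}D_{\mathcal T}(y+b)|\le\frac{\|z\|}\lambda\sup|D_{\mathcal T}| .$$
Summing over $\mathcal T$ and using (7) proves (6).

Since $\theta$ and $\theta'$ were arbitrary, $A_\theta(y)=A_{\hat\theta(y)}(y)$ for all $\theta$ and $y$. Thus $A_\theta$ does not depend on $\theta$, and
$$\mathbb P(\theta\in\widehat\Theta)=\mathbb EA_\theta(Y)=\mathbb EA_{\theta^*}(Y)=p .$$
Finally, let $\|\theta_j\|\to\infty$. By the reverse Fatou lemma, infinitely many $\theta_j$ lie in $\widehat\Theta$ with probability at least $p$. $\square$

## Appendix C. Proof of Theorem 2: The Lower Bound

We use the following form of Bernstein's inequality [14]. Let $F:\mathbb R\to[-1,1]$ be a finite linear combination of exponentials $e^{\mathrm i\omega s}$ with real frequencies $|\omega|\le\Omega$. Then
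$$F'(s)^2+\Omega^2F(s)^2\le\Omega^2.\tag{8}$$
Applying (8) to $F$ shows that $\arccos((1-\epsilon)F)$ is $\Omega$-Lipschitz for $0<\epsilon<1$. Hence so is $\arccos F$.

The *angle* between two densities $w_1,w_2$ is $\arccos\int\sqrt{w_1w_2}$.

**Lemma 2.** *Let $f:\mathbb R^n\to[0,1]$ have order at most $k$. Let $P$ and $Q$ be product distributions with densities, and let $\vartheta_t$ be the angle between their $t$th marginals. Then*
$$\Big|\arccos\sqrt{\textstyle\int f\,dP}-\arccos\sqrt{\textstyle\int f\,dQ}\Big|\le\|\vartheta\|_{[k]} .$$
*The same bound holds for $|\int f\,dP-\int f\,dQ|$.*

*Proof.* Let $u_t$ be the square root of the $t$th marginal density of $P$. The corresponding root for $Q$ can be written as $u_t\cos\vartheta_t+u_t^\perp\sin\vartheta_t$, where $u_t^\perp$ is a unit vector of $L^2$ orthogonal to $u_t$. For every real $s$,
$$\big(u_t\cos(s\vartheta_t)+u_t^\perp\sin(s\vartheta_t)\big)^2$$
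is a probability density. As a function of $s$, it is a linear combination of $1$ and $e^{\pm2\mathrm i\vartheta_ts}$.

Let $P_s$ be the product of these densities, so that $P_0=P$ and $P_1=Q$. The function $F(s)=2\int f\,dP_s-1$ takes values in $[-1,1]$. Each summand of $f$ involves at most $k$ marginals, so the frequencies of $F$ are bounded by $2\|\vartheta\|_{[k]}$.

The first claim follows from (8) and the identity $\arccos(2x-1)=2\arccos\sqrt x$. The second follows because $\cos^2$ is 1-Lipschitz. $\square$

*Proof of Theorem 2.* The curve $s\mapsto\sqrt{w(\cdot-s)}$ lies on the unit sphere of $L^2$ and has speed $\sqrt{\mathcal I}/2$. The angle between $w$ and $w(\cdot-\mu_t)$ is therefore at most $\sqrt{\mathcal I}\,|\mu_t|/2$.

Apply Lemma 2 to $f_\theta$ and the distributions of $N$ and $N+\mu$, where $\mu=\Phi(\theta^*-\theta)$. Since $\mathbb Ef_\theta(N)=p$, the result follows from (1). $\square$

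*Remark.* Suppose that $w>0$ everywhere, let $Q$ be the i.i.d. distribution, and fix $\epsilon\in(0,1)$. Theorem 2 needs exactness only for those distributions that have the same $k$-dimensional marginals as $Q$ and a density in $[1-\epsilon,1+\epsilon]$ relative to $Q$.

To see this, let $E_t$ integrate out coordinate $t$ against $w$. Consider the orthogonal Hoeffding components
$$\bar f_{\mathcal S}=\prod_{t\in\mathcal S}(I-E_t)\prod_{t\notin\mathcal S}E_t\,f_\theta .$$
For $|\mathcal S|>k$, the distribution $(1+\epsilon2^{-n}\bar f_{\mathcal S})Q$ belongs to the stated class. Exactness then gives $\int\bar f_{\mathcal S}^2\,dQ=0$. Thus $f_\theta$ agrees almost everywhere with a function of order at most $k$, which is all that the proof of Lemma 2 uses.

## Appendix D. Proofs of Theorem 3 and Corollary 1: Dithered SPS

**Lemma 3.** *Assume A3 and A4. Let $x>0$, and suppose that*
$$\rho\triangleq\frac{4\sigma}{\gamma^2}\Big(x+\frac8\eta\sqrt{\frac dn}\Big)\le\sigma .$$
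*With probability at least $1-\eta/2$, every $\theta$ with $\|S_0(\theta)\|<x$ lies in $B(\theta^*,\rho)$.*

*Proof.* Define the convex function
$$\Lambda(\Delta)\triangleq\frac1n\sum_t\big(|N_t+\varphi_t^{\mathrm T}\Delta|-|N_t|\big).$$
By symmetry and A4,
$$\mathbb E\big(|N_t+\mu|-|N_t|\big)=\int_0^{|\mu|}\mathbb P(|N_t|\le z)\,dz\ge\int_0^{|\mu|}\frac{\min(z,\sigma)}{2\sigma}\,dz .$$
The last expression is convex and increasing in $|\mu|$. Jensen's inequality and A3 therefore give
$$\mathbb E\Lambda(\Delta)\ge\frac{\gamma^2\rho^2}{4\sigma}\qquad\text{when }\|\Delta\|_n=\rho .$$

Each summand of $\Lambda$ is a 1-Lipschitz function of $\varphi_t^{\mathrm T}\Delta$ that vanishes at zero. Symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12] each cost a factor of two. With independent fair signs $\alpha_t$, they give
$$\mathbb E\sup_{\|\Delta\|_n\le\rho}|\Lambda(\Delta)-\mathbb E\Lambda(\Delta)|\le4\,\mathbb E\sup_{\|\Delta\|_n\le\rho}\Big|\frac1n\sum_t\alpha_t\varphi_t^{\mathrm T}\Delta\Big|\le4\rho\sqrt{\frac dn}.$$
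By Markov's inequality, with probability at least $1-\eta/2$ we have $\Lambda(\Delta)\ge x\rho$ on the whole sphere $\|\Delta\|_n=\rho$. Convexity and $\Lambda(0)=0$ then give $\Lambda(\Delta)\ge x\|\Delta\|_n$ whenever $\|\Delta\|_n\ge\rho$.

Now let $\Delta=\theta^*-\theta$. Since $|\varepsilon_t(\theta)|=s_t(\theta)\varepsilon_t(\theta)$ and $|N_t|\ge s_t(\theta)N_t$,
$$\Lambda(\Delta)\le\frac1n\sum_ts_t(\theta)\varphi_t^{\mathrm T}\Delta\le\|S_0(\theta)\|\,\|\Delta\|_n .$$
Hence $\|S_0(\theta)\|\ge x$ outside $B(\theta^*,\rho)$. $\square$

### Proof of Theorem 3

*Exactness.* Under A1($k$), the signs $s_t(\theta^*)$ are fair and $k$-wise independent. For a bounded Borel function $u$, periodicity gives
$$\mathbb E\,u(|\sin(x+\zeta_0)|)=\int_{-\pi/2}^{\pi/2}u(|\sin y|)K(y-x)\,dy .$$
The function $u(|\sin y|)$ is even. By (2), the integral is a linear combination of $\cos(2jx)$, $0\le j<L$. It is therefore a polynomial of degree at most $L-1$ in $\sin^2x$.

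For $x=\arcsin\|S_0(\theta^*)\|$, this is a polynomial of degree at most $2(L-1)\le k$ in the signs. Its expectation is the same as for mutually independent signs. Thus $W_0(\theta^*)$ has the distribution of $W_1$.

It follows that $W_0(\theta^*),W_1,\dots,W_{m-1}$ are i.i.d., and their distribution has no atoms. The rank of $W_0(\theta^*)$ is uniform, so $\mathbb P(W_0(\theta^*)<r)=1-q/m$.

*Size.* From (2) and $L>k/2$, for $0<x\le\pi/2$,
$$\mathbb P(|\zeta_i|\ge x)\le\frac{2\cot x}{\pi L}\le\frac2{kx}.$$
The final bound is trivial for larger $x$. Also, $\big|W_i-\|S_i\|\big|\le|\zeta_i|$.

Put $\eta'=\eta(1-p)$ and $x_1=\sqrt{6d/(n\eta')}+12/(k\eta')$. Since $\mathbb E\|S_1\|^2=d/n$, we have $\mathbb P(W_1\ge x_1)\le\eta'/3$. Markov's inequality for the number of indices with $W_i\ge x_1$ gives
$$\mathbb P(r\ge x_1)\le\frac{m-1}q\cdot\frac{\eta'}3\le\frac\eta3 .$$
Moreover, $\mathbb P(|\zeta_0|\ge12/(k\eta'))\le\eta/6$. Hence, with probability at least $1-\eta/2$, every accepted $\theta$ satisfies
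$$\|S_0(\theta)\|<\sqrt{\frac{6d}{n\eta'}}+\frac{24}{k\eta'} .$$
Lemma 3, with this value of $x$, gives a radius no larger than the one stated. For the region (3), apply Lemma 3 with $x=\sqrt{d/(n(1-p))}$. $\square$

### Proof of Corollary 1

The upper bound is Theorem 3. For the lower bound, suppose that a $k$-exact method achieves radius $\rho$.

Every point outside $B(\theta^*,\rho)$ is covered with probability at most $\eta$. Apply Theorem 2 to points just outside this ball in the direction $\Delta$. This gives
$$p-\eta\le\frac{k\kappa\rho}{2\sigma}.\tag{9}$$

The other term follows from a standard Bayesian argument. Give $\theta^*$ a zero-mean Gaussian prior with covariance $\sigma^2(nR_n)^{-1}$. The posterior is Gaussian with half that covariance. The event $\theta^*\in\widehat\Theta\subseteq B(\theta^*,\rho)$ has probability at least $p-\eta$.

Given $(Y,U)$, the values of $\theta^*$ for which this event occurs lie in one ball of radius $\rho$. Among such balls, the posterior mass is largest for the one centered at the posterior mean. The Chernoff bound implies $\mathbb P(\chi_d^2\le xd)\le\sqrt{ex}$, so
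$$p-\eta\le\mathbb P\Big(\chi^2_d\le\frac{2n\rho^2}{\sigma^2}\Big)\le\frac\rho\sigma\sqrt{\frac{2en}d}.\tag{10}$$
Inequalities (9) and (10) prove the claim. $\square$

## Appendix E. Proof of Theorem 4: Limiting Coverage Functions

Let $\psi_0\triangleq-2(\sqrt w)'/\sqrt{\mathcal Iw}$ be the normalized score, set to zero where it is undefined. It is odd, and $\int\psi_0^2w=1$. Regularity gives
$$\sqrt{w(\cdot-s/\sqrt{\mathcal I})}=\sqrt w\,\big(1+\tfrac s2\psi_0\big)+o(s)\quad\text{in }L^2.\tag{11}$$
We need one lemma for each direction of the theorem.

**Lemma 4.** *Let $f:\mathbb R^n\to[0,1]$ have order at most $k$, and let $N$ be i.i.d. with regular density $w$. There is a function $F:\mathbb R^n\to[0,1]$ that is a linear combination of the exponentials $e^{\mathrm i\nu^{\mathrm T}x/k}$, with $\nu\in\{-1,0,1\}^n$ and $\|\nu\|_1\le k$, and satisfies*
$$\sup_{\|x\|_\infty\le H}\Big|\mathbb Ef\Big(N+\frac x{k\sqrt{\mathcal I}}\Big)-F(x)\Big|\le\epsilon(k,H)$$
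*for every $H$. Here $\epsilon(k,H)$ depends only on $w,k,H$, and tends to zero as $k\to\infty$.*

*Proof.* For every real $s$, the function $w_s\triangleq w\,(\cos\frac s2+\psi_0\sin\frac s2)^2$ is a density. It is a linear combination of $1$ and $e^{\pm\mathrm is}$. Let $F(x)$ be the integral of $f$ against the product of the densities $w_{x_t/k}$. Since $f$ has order at most $k$, $F$ has the stated form.

By (11), the angle between $w_s$ and $w(\cdot-s/\sqrt{\mathcal I})$ is $o(s)$. Lemma 2 therefore bounds the error by $k\cdot o(H/k)$. $\square$

**Lemma 5.** *Let $u$ be a real unit vector, and let $\Psi$ be a real diagonal matrix. Put $a=u^{\mathrm T}\Psi u$, $b=u^{\mathrm T}\Psi^2u$, and*
$$M=(2uu^{\mathrm T}-I)(I+\mathrm i\Psi)(I-\mathrm i\Psi)^{-1},\qquad\xi=\tfrac1{\sqrt2}(I-\mathrm i\Psi)u .$$
*Then $M$ is unitary and $\|\xi\|^2=(1+b)/2$. For all integers $|l|\le k$,*
$$|\xi^*M^l\xi-e^{\mathrm ila}|\le C\,(1+k|a|)\,(|a|+|1-b|),$$
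*where $C$ depends only on an upper bound for $\|\Psi\|$.*

*Proof.* The first two claims are immediate. Put
$$\xi'=\tfrac1{\sqrt2}(I-\mathrm i\Psi)\big(I-\tfrac a2\Psi\big)u .$$
Direct multiplication gives
$$\sqrt2\,M\xi'=(1+2\mathrm ia-\mathrm iab-a^2)u+\big(\tfrac a2-\mathrm i\big)\Psi u+\tfrac{\mathrm ia}2\Psi^2u,$$
$$\sqrt2\,e^{\mathrm ia}\xi'=(1+\mathrm ia)u+\big(\tfrac a2-\mathrm i\big)\Psi u+\tfrac{\mathrm ia}2\Psi^2u+O(a^2).$$
Thus $\|M\xi'-e^{\mathrm ia}\xi'\|\le|a||1-b|+O(a^2)$. By unitarity and telescoping, $\|M^l\xi'-e^{\mathrm ila}\xi'\|$ is at most $|l|$ times this bound, for both positive and negative $l$. The result follows from $\|\xi-\xi'\|=O(|a|)$ and $\|\xi\|^2-1=(b-1)/2$. $\square$

### Necessity

Let $j(t)$ be the index for which $\varphi_t=v_{j(t)}$. For $x\in\mathbb R^J$, let $C_n(x)$ be the expectation of $f_\theta$ at the vector with components $N_t+x_{j(t)}/(k\sqrt{\mathcal I})$. Then $c_n(h)=C_n(Vh)$ and $c_n(0)=p$.

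By Lemma 4, $C_n-F_n\to0$ pointwise for some exponential sums $F_n\in\mathcal B$. By (8), these sums are uniformly Lipschitz. Along a subsequence, $F_n$ converges locally uniformly to a function $C$. Bounded convergence implies convergence as tempered distributions, so $C\in\mathcal B$. If $\tau=0$, take $g=C$.

Now let $\tau>0$. By (11) and [16, Theorem 7.2], applied to each group of observations, the log-likelihood ratio of $x$ against $0$ is
$$\sum_j\frac{x_j}k\sum_{t:j(t)=j}\psi_0(N_t)-\sum_j\frac{\beta_jx_j^2}{2\tau^2}+o_{\mathbb P}(1).$$
The experiments therefore converge to the one in which $x+\tau X$ is observed [16, Theorem 9.4].

When experiments converge to a dominated experiment, any pointwise limit of power functions is the power function of a test in the limit experiment [16, Theorem 15.1]. Hence $C(x)=\mathbb Eg(x+\tau X)$ for some measurable $g$ with values in $[0,1]$.

The Fourier transform of $C$ is that of $g$ multiplied by a Gaussian function, which is smooth and nowhere zero. The two transforms thus have the same support. A distribution with a compactly supported Fourier transform is a smooth function, so $g$ agrees almost everywhere with a member of $\mathcal B$.

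### Sufficiency

Let $g\in\mathcal B$ satisfy $\mathbb Eg(\tau X)=p$.

*Step 1: Approximation by a trigonometric polynomial.* We use Levitan's classical periodization. For $0<\delta<1/(2J)$, put
$$\tilde g(x)=g\big((1-2J\delta)x\big)\prod_{j=1}^J\frac{\sin^2(\delta x_j/2)}{(\delta x_j/2)^2},\qquad g_\delta(x)=\sum_{z\in\mathbb Z^J}\tilde g\Big(x+\frac{2\pi z}\delta\Big).$$
The identity $\sum_{z\in\mathbb Z}\sin^2y/(y+\pi z)^2=1$ shows that $0\le g_\delta\le1$. It also shows that $g_\delta\to g$ pointwise as $\delta\to0$.

The function $\tilde g$ is integrable, and its Fourier transform is supported in $\|\omega\|_1\le1-J\delta$. The Fourier coefficients of $g_\delta$ are proportional to samples of this transform. Hence
$$g_\delta(x)=\sum_\nu\hat g_\nu e^{\mathrm i\delta\nu^{\mathrm T}x},$$
where the sum is over $\nu\in\mathbb Z^J$ with $\delta\|\nu\|_1\le1-J\delta$.

Put $p_\delta=\mathbb Eg_\delta(\tau X)$. Then $p_\delta\to p$, and we take $\delta$ small enough that $p_\delta\in(0,1)$.

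*Step 2: A nonnegative function of low order.* Fix a bounded odd function $\psi$ with $\int\psi^2w=1$, and put $\varrho=\int\psi\psi_0w$. By truncating and normalizing $\psi_0$, we can make $\varrho$ arbitrarily close to one.

Given $e\in\mathbb R^n$, apply Lemma 5 to group $j$ with
$$u=n_j^{-1/2}(1,\dots,1)^{\mathrm T},\qquad\Psi=\operatorname{diag}\big(\psi(e_t):j(t)=j\big).$$
Denote the resulting objects by $a_j,b_j,M_j,\xi_j$. Thus $a_j$ and $b_j$ are the group averages of $\psi(e_t)$ and $\psi(e_t)^2$. Write $a=(a_j)$ and $b=(b_j)$, and define
$$f^\circ(e)\triangleq\sum_\nu\hat g_\nu\prod_{j=1}^J\xi_j^*M_j^{\lfloor\delta k\rfloor\nu_j}\xi_j .$$
Each entry of $M_j$, of $M_j^{-1}=M_j^*$ and of $\xi_j$ depends on a single coordinate of $e$. Therefore $f^\circ$ has order at most $(1-J\delta)k+2J$.

By the spectral theorem, $\xi_j^*M_j^l\xi_j=\int e^{\mathrm ily}\,d\mathfrak m_j(y)$ for a positive measure $\mathfrak m_j$ of mass $(1+b_j)/2$. So $f^\circ(e)$ is the integral of $g_\delta(\lfloor\delta k\rfloor y/\delta)$ against the product of these measures. Consequently,
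$$0\le f^\circ(e)\le\Pi(e)\triangleq\prod_j\frac{1+b_j}2 .\tag{12}$$
In particular, $f^\circ$ is bounded uniformly in $n$ and $e$. Lemma 5 also gives
$$f^\circ(e)-g_\delta(ka)\to0\quad\text{whenever }ka\text{ stays bounded and }b\to\mathbf 1.\tag{13}$$
The same implication holds in probability.

*Step 3: Correction to exactness.* Let $C_0=J(1+\sup\psi^2)^2$, and define
$$\Gamma(e)\triangleq\big(1-\|b-\mathbf 1\|^2/C_0\big)^{\lfloor\sqrt k\rfloor}.$$
This function takes values in $[0,1]$, has order at most $2\sqrt k$, and is unchanged by sign changes of $e$. We claim that
$$\epsilon_n\triangleq\sup_e\,\Gamma(e)\big(|Gf^\circ(e)-p_\delta|+|\Pi(e)-1|\big)\to0.\tag{14}$$

Suppose not. Both factors are bounded, so both stay away from zero along some subsequence of points $e$. Since $\Gamma$ stays away from zero, $b\to\mathbf 1$, and hence $\Pi\to1$.

Now give the coordinates of $e$ independent fair signs. This leaves $b$ unchanged. It turns $a_j$ into an average of bounded independent centered variables, with $\operatorname{Var}(a_j)=b_j/n_j$. By the Lindeberg theorem, $ka$ converges in distribution to $\tau X$. Then (12) and (13) give $Gf^\circ(e)\to p_\delta$, a contradiction. This proves (14).

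Define
$$f\triangleq p+\lambda_\delta\,\Gamma\,(f^\circ-Gf^\circ),\qquad\lambda_\delta\triangleq(1-\delta)\min\Big\{\frac p{p_\delta},\frac{1-p}{1-p_\delta}\Big\}.$$
Since $\Gamma$ is sign invariant, $Gf\equiv p$. By (12) and (14),
$$-p_\delta-\epsilon_n\le\Gamma\,(f^\circ-Gf^\circ)\le1-p_\delta+\epsilon_n .$$
Thus $0\le f\le1$ for large $n$. The order of $f$ is at most $(1-J\delta)k+2J+2\sqrt k$, which is at most $k$ for large $n$. Hence $f$ is $k$-admissible. For the finitely many remaining $n$, use $f\equiv p$.

*Step 4: The limit.* Let $e=N+\Phi h/(k\sqrt{\mathcal I})$. By (11) and the boundedness of $\psi$,
$$\mathbb Ea_j=\frac{\varrho\,v_j^{\mathrm T}h}k+o(1/k),\qquad\mathbb Eb_j=1+O(1/k).$$
The Lindeberg theorem shows that $ka$ converges in distribution to $\varrho Vh+\tau X$. Also, $\|b-\mathbf 1\|^2=O_{\mathbb P}(k^{-2}+n^{-1})$, so $\Gamma\to1$ in probability. From (13) and (14),
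$$c_n(h)\to p+\lambda_\delta\big(\mathbb Eg_\delta(\varrho Vh+\tau X)-p_\delta\big).$$

The functions $g_\delta$ are uniformly Lipschitz by (8). As $\delta\to0$ and $\varrho\to1$, the last expression therefore tends to $\mathbb Eg(Vh+\tau X)$.

A diagonal choice of $\delta$ and $\psi$ gives one sequence of $k$-admissible functions with the required limit on a countable dense set of $h$. By Lemma 2,
$$|c_n(h)-c_n(h')|\le\tfrac12\max_j|v_j^{\mathrm T}(h-h')|,$$
so the convergence extends to all $h$. $\square$

## Appendix F. Proof of Theorem 5: The Threshold

### Necessity

Suppose that the first statement holds, but $k_n\le\tau\sqrt n$ along a subsequence, for some finite $\tau>0$. Fix $h\ne0$. Along this subsequence, the acceptance functions have order at most $k'=\lceil\tau\sqrt n\rceil$.

Apply Lemma 4 with $k'$ in place of $k$ and $x=sk'\Phi h/\sqrt n$. It shows that $s\mapsto c_R(sh)$ is a pointwise limit of exponential sums with values in $[0,1]$. Their frequencies are at most $k'\max_t|\varphi_t^{\mathrm T}h|/\sqrt n$ in absolute value, which is bounded. Hence the Fourier transform of $s\mapsto c_R(sh)$ has compact support.

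However, $c_R(sh)$ is positive and decays at a Gaussian rate in $s$. Its Fourier transform is therefore a nonzero entire function, and cannot have compact support. This is a contradiction.

### Sufficiency

Let $k_n/\sqrt n\to\infty$. Total variation is at most the $L^2$ distance between root densities, and the square of that distance is subadditive over products. Thus, for every Borel $f$ with values in $[0,1]$,
$$|\mathbb Ef(N+\mu)-\mathbb Ef(N+\mu')|\le\tfrac12\sqrt{\mathcal I}\,\|\mu-\mu'\|.\tag{15}$$
Define
$$D_n(H)\triangleq\inf_f\ \sup_{\|h\|\le H}\Big|\mathbb Ef\Big(N+\frac{\Phi h}{\sqrt{n\mathcal I}}\Big)-c_R(h)\Big|,$$
where $f$ ranges over the $k_n$-admissible functions. It suffices to show that $D_n(H)\to0$ for each $H$, since $H$ can then grow slowly with $n$. By (15), pointwise convergence of these expectations is uniform on bounded sets of $h$.

*Finite alphabets.* Assume A5, so that $R=\sum_j\beta_jv_jv_j^{\mathrm T}$. Put
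$$\mathcal E\triangleq\Big\{x\in\mathbb R^J:\Big\|R^{-1/2}\sum_j\beta_jv_jx_j\Big\|^2\le\chi^2_{d,p}\Big\}.$$
Then $\mathbb P(Vh+X\in\mathcal E)=c_R(h)$.

Let $g_\tau$ be the convolution of the indicator of $\tau\mathcal E$ with a fixed probability density whose Fourier transform is supported in $\|\omega\|_1\le1$. Then $g_\tau\in\mathcal B$. As $\tau\to\infty$, $g_\tau(\tau x)$ tends to the indicator of $\mathcal E$ at every $x$ off the boundary of $\mathcal E$. Mixing $g_\tau$ with the constant $0$ or $1$, with a weight that tends to zero, makes $\mathbb Eg_\tau(\tau X)=p$ exactly.

For fixed $\tau$, apply the construction of Theorem 4 with $k'=\lfloor\tau\sqrt n\rfloor$. For large $n$ we have $k'\le k_n$, so the resulting functions are $k_n$-admissible. Their limiting coverage at $\theta^*=\theta+h/\sqrt{n\mathcal I}$ is $\mathbb Eg_\tau(\tau(Vh+X))$. Letting $\tau\to\infty$ proves that $D_n(H)\to0$.

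*Bounded regressors.* Fix $\epsilon>0$, and take a subsequence along which $D_n(H)$ tends to its upper limit. Round the regressors to a finite $\epsilon$-net, and pass to a further subsequence on which all relative frequencies converge. Replace the values of limiting frequency zero by one of positive limiting frequency.

The resulting regressors $\bar\varphi_t$ satisfy A5, and
$$\limsup_n\frac1n\sum_t\|\varphi_t-\bar\varphi_t\|^2\le\epsilon^2 .$$
Their limiting outer product $\bar R$ is within $O(\epsilon)$ of $R$, so it is positive definite for small $\epsilon$.

Admissibility does not depend on the regressors, so we may use the functions constructed for $\bar\varphi_t$. By (15),
$$\limsup_nD_n(H)\le\frac{\epsilon H}2+\sup_{\|h\|\le H}|c_{\bar R}(h)-c_R(h)| .$$
The right-hand side tends to zero with $\epsilon$. $\square$
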